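# LIMITS OF ONE-PARAMETER REDUCTIONS FOR REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a regularized total least squares (RTLS) problem is governed by two multipliers. Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] freeze one of them and solve an eigenproblem. Sima, Van Huffel, and Golub [*BIT*, 44 (2004), pp. 793–812] freeze the other and solve a quadratic eigenproblem. We ask how far such reductions can be improved. We consider deterministic methods with arbitrary subproblems, provided that each answer can be verified by a bounded number of matrix-vector products and by definiteness tests along a curve, named in advance, in the plane of the multipliers. The data are normalized and the dimension is unrestricted. Let $\epsilon$ be the required accuracy in the objective and let $\ell=\ln(1/\epsilon)$. In the worst case over all regularization matrices, a method that always freezes the same multiplier needs order $\ell$ subproblems, as bisection does. A new method that alternates between the multipliers needs only $(1+o(1))\ell/\ln\ell$, uniformly in the regularization matrix, and this is optimal among methods that may freeze either one. With arbitrary algebraic curves of bounded degree, $(\frac12-o(1))\ell/\ln\ell$ subproblems remain necessary. The constant $\frac12$ is attained when the singular values of the scaled regularization matrix lie between 1 and a fixed bound.

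**Key words.** total least squares, regularization, eigenproblem, bisection, lower complexity bounds

**AMS subject classifications.** 65F22, 65Y20, 90C32

## 1. Introduction.

When both $A$ and $b$ in an ill-conditioned system $Ax\approx b$ contain errors, the regularized total least squares (RTLS) method of Golub, Hansen, and O'Leary [5] estimates $x$ from

$$
\min_x\ \phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|\le\delta. \tag{1.1}
$$

A solution at which the constraint is active satisfies

$$
(A^TA+\lambda_II+\lambda_LL^TL)x=A^Tb,\qquad \lambda_I=-\phi(x),\quad \lambda_L\ge0 . \tag{1.2}
$$

The standard algorithms find the pair $(\lambda_L,\lambda_I)$ by solving a sequence of problems with only one free parameter.

Renaut and Guo [11] freeze $\lambda_L$, compute the smallest eigenpair of an augmented matrix, and update $\lambda_L$ by a fixed point rule. They also propose bisection, because its number of steps is known beforehand. Lampe and Voss [6] treat multiple eigenvalues and accelerate the update by interpolation.

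The RTLSQEP method of Sima, Van Huffel, and Golub [13] freezes $\lambda_I$ instead. It is a form of Dinkelbach's iteration [4], and its global convergence is studied in [7]. Beck, Ben-Tal, and Teboulle [1] obtain accuracy $\epsilon$ from $O(\ln(1/\epsilon))$ subproblems by bisection on $\lambda_I$. Beck and Teboulle [2] prove an $O(\sqrt{\ln(1/\epsilon)})$ iteration bound whose constant depends on the problem. For general fractional programs, accelerated iterations are given in [3] and minimax bounds in [15]. The lower bounds of [15] concern Dinkelbach's subproblem and use programs in one variable with general convex numerators.

Here we let the method design its own subproblems. It may use the returned vectors in any way, solve shifted linear systems, and replace the frozen multiplier by any algebraic relation of bounded degree between $\lambda_L$ and $\lambda_I$. We obtain three worst-case results for deterministic methods of this kind, with the dimension unrestricted.

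1. If $L$ is unrestricted, neither family of algorithms can improve on the order of bisection. With $\lambda_I$ frozen, the minimax error after $k$ subproblems is exactly $2^{-k}$.
2. The two families together do improve on bisection, uniformly over all $L$ and $\delta$, including singular $L$.
3. No other choice of relations saves more than a further factor of two asymptotically, even for well-conditioned $L$. In particular, a bound like that of [2] cannot hold uniformly for any such method.

The model and the algorithms are developed in section 2, and the lower bounds are proved in section 3. They use the resisting oracle technique of Nemirovsky and Yudin [9], and the first of them has a scalar ancestor in Sikorski's theorem on bisection [12]. The construction for general curves is a graded block tridiagonal matrix that keeps both multipliers undetermined at every scale. Section 4 collects the resulting counts and discusses their scope.

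## 2. Algorithmic development.

**2.1. Two-parameter formulation.** Replacing $L$ by $L/\delta$, we take $\delta=1$. We call $x$ feasible if $\|Lx\|\le1$ and write $\phi_*$ for the infimum in (1.1). Scaling $[A,b]$ only scales $\phi$. We therefore let $\mathcal P$ be the class of problems, of all dimensions, with

$$
\|A\|\le1,\qquad\|b\|\le1,\qquad\mathcal N(A)\cap\mathcal N(L)=\{0\},
$$

where $\mathcal N$ denotes the null space. Then $0\le\phi_*\le\phi(0)\le1$. The subclass with $I\preceq L^TL\preceq\Lambda I$ is denoted by $\mathcal P_\Lambda$.

Put $H=A^TA$, $K=L^TL$, $g=A^Tb$, $\beta=\|b\|^2$, and $T(x)=1+\|x\|^2$. For $z=(\theta,\rho)$, which stands for $(\lambda_L,-\lambda_I)$, define $J(z)=H+\theta K-\rho I$ and

$$
\begin{aligned}
\mathcal L(x,z)&=(\phi(x)-\rho)T(x)+\theta(\|Lx\|^2-1)\\
&=x^TJ(z)x-2g^Tx+\beta-\theta-\rho .
\end{aligned}\tag{2.1}
$$

The first expression gives weak duality:

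$$
\theta\ge0\ \text{ and }\ \mathcal L(\cdot,z)\ge0\quad\Longrightarrow\quad\phi_*\ge\rho. \tag{2.2}
$$

The augmented matrix of [11] is $B(\theta)=M+\theta N$, where $M=[A,b]^T[A,b]$ and $N=\operatorname{diag}(K,-1)$. Thus $\mathcal L(x,z)$ is the quadratic form of $B(\theta)-\rho I$ at $(x^T,-1)^T$. The functions

$$
h(\theta)=\lambda_{\min}(B(\theta)),\qquad \omega(\theta)=\lambda_{\min}(H+\theta K)
$$

are concave, and $\omega$ is nondecreasing. By interlacing, $\omega(\theta)$ lies between the two smallest eigenvalues of $B(\theta)$.

If $v\in\mathcal N(L)$ is a unit vector, then $\phi(\alpha v)\to\|Av\|^2$ as $\alpha\to\infty$. At an arbitrarily small loss, we treat such a direction as a feasible point with this value.

**2.2. Subproblems and methods.** We describe a subproblem by what is needed to check its answer. Fix an integer $s\ge7$.

DEFINITION 2.1. *A report on a set $\Gamma\subset R^2$ consists of at most $s$ pairs of the form $(v,Av)$ or $(f,A^Tf)$, together with the sign ($+$, $0$, or $-$) of $\lambda_{\min}(J(z))$ at every $z\in\Gamma$.*

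*A call names $\Gamma$ and a set of acceptable reports on $\Gamma$. It is answered by any acceptable report that is true for $A$. Such a report must exist for every problem of the class that is consistent with the earlier answers.*

*A method knows $b$ and $L$, chooses each call deterministically from the earlier answers, and outputs a feasible $\hat x$. Its error is $\phi(\hat x)-\phi_*$.*

The vectors in a report need not be named in advance, and the work of finding them is not counted. For example, solving a system with matrix $J(z)$, at any $z$, needs no definiteness test.

Let $\mathcal G_L$ be the family of lines $\theta=\text{const}$, let $\mathcal G_I$ be the family of lines $\rho=\text{const}$, and let $\mathcal G_d$ be the family of zero sets of nonzero polynomials of degree at most $d$. We write $e_k(\mathcal G,\mathcal P)$ for the infimum, over methods making at most $k$ calls with $\Gamma\in\mathcal G$, of the worst error over problems and answers. Throughout, $k\ge1$ and $\ell=\ln(1/\epsilon)$.

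The following two subproblems are calls from $\mathcal G_L$.

**(E)** *Given $\theta$, find $\rho=h(\theta)$ and a unit eigenvector.* Minimality of $\rho$ is certified by $J(z)\succeq0$ and a vector $x$ with $J(z)x=g$ and $\mathcal L(x,z)\ge0$.

**(W)** *Given $\theta$, find $\omega(\theta)$ and a unit eigenvector.*

The next two are calls from $\mathcal G_I$.

**(Q)** *Given $\rho$, find either a unit $v\in\mathcal N(L)$ with $\|Av\|^2\le\rho$, or a feasible minimizer of $(\phi(x)-\rho)T(x)$.*

If there is no such $v$, we call $\rho$ *proper*. Then $J(z)\succ0$ for large $\theta$, so a minimizer exists. By [8], a feasible $x$ is a minimizer if and only if some $\theta\ge0$ satisfies $J(z)\succeq0$, $J(z)x=g$, and $\theta(1-\|Lx\|^2)=0$. These conditions are the certificate.

**(C)** *Given a proper $\rho\le\phi_*$, find $\theta\ge0$ and a feasible $\bar x$ with*

$$
J(z)\succeq0,\qquad J(z)\bar x=g,\qquad\mathcal L(\bar x,z)=0. \tag{2.3}
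$$

To see that (C) has a solution, let $\theta_1$ be the multiplier from (Q) and put $F(\theta)=\inf_x\mathcal L(x,z)$. Then $F(\theta_1)\ge0$, and $J(z)\succ0$ for $\theta>\theta_1$ because $\rho$ is proper. On $[\theta_1,\infty)$ the function $F$ is finite, concave, and upper semicontinuous, hence continuous. Since $F(\theta)\le\beta-\theta-\rho$, it has a largest zero. If that zero is $\theta_1$, take the vector from (Q). Otherwise take $\bar x=J(z)^{-1}g$, for which $\|L\bar x\|^2-1=F'(\theta)\le0$. This zero is a shifted version of the critical value $\theta^c$ in [11, Lemma 2.4].

**2.3. Bisection search.** We first record what bisection achieves. The first bound is essentially that of [1]. The second uses the rank-one decomposition idea of Sturm and Zhang [14].

LEMMA 2.1. *We have $e_k(\mathcal G_I,\mathcal P)\le2^{-k}$ and $e_k(\mathcal G_L,\mathcal P)\le2^{1-k}$. Moreover, $\phi_*=\max_{\theta\ge0}h(\theta)$.*

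*Proof.* A call (Q) either gives a feasible point of value at most $\rho$ or shows that $\phi_*\ge\rho$. Bisection of $[0,1]$, starting with $\hat x=0$, gives the first bound.

Let $h_*=\max_{\theta\ge0}h(\theta)$, so that $0\le h_*\le\phi_*$. A nonzero $y$ with $y^TNy\le0$ yields a feasible point or direction of value $y^TMy/y^Ty$. Call (E) at $0$. If the eigenvector satisfies $y^TNy\le0$, we are done. Otherwise we maintain $\theta_-<\theta_+$ and unit vectors $y_\pm$ with

$$
y_\pm^TB(\theta_\pm)y_\pm\le h_*,\qquad y_-^TNy_->0\ge y_+^TNy_+\ge-1 .
$$

Initially $\theta_-=0$, $\theta_+=1$, and $y_+$ is the last coordinate vector. A call (E) at the midpoint replaces one endpoint.

Choose $p=\sqrt\lambda\,y_-$ and $q=\sqrt{1-\lambda}\,y_+$ with $p^TNp+q^TNq=0$. Then

$$
p^TMp+q^TMq\le h_*+(\theta_+-\theta_-)|q^TNq|\le h_*+\theta_+-\theta_- .
$$

Rotating the pair $(p,q)$ preserves $p^TXp+q^TXq$ for every symmetric $X$, and a quarter turn changes the sign of $p^TNp$. Some rotation therefore makes $p^TNp=q^TNq=0$. One of the rotated vectors is nonzero and has Rayleigh quotient at most $h_*+\theta_+-\theta_-$. After $k$ calls this is $h_*+2^{1-k}$, which proves the remaining claims. □

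**2.4. Alternation between the multipliers.** Dinkelbach's iteration takes $x_{i+1}$ from (Q) at $\rho=\phi(x_i)$. The next estimate follows from the standard inequality for this iteration; compare Radzik [10].

LEMMA 2.2. *Let $x_0$ be feasible, with $\phi(x_0)\le1$ proper. Suppose that $T(x)\le\Xi\,T(x')$ for all feasible $x,x'$ of value at most $\phi(x_0)$. Then $\phi(x_m)-\phi_*\le(\Xi^{1/m}-1)^m$ for $m\ge1$.*

*Proof.* The values $\phi(x_i)$ do not increase. Suppose that $\phi(x_m)>\phi_*$, and redefine $x_{m+1}$ to be any feasible point of smaller value. The differences $d_i=\phi(x_i)-\phi(x_{i+1})$ are then positive. For $i<m$, optimality of $x_{i+1}$ gives

$$
d_iT(x_{i+1})\ge(d_i+d_{i+1})T(x_{i+2}).
$$

Hence $\prod_{i<m}(1+d_{i+1}/d_i)\le\Xi$. By superadditivity of the geometric mean, $1+(d_m/d_0)^{1/m}\le\Xi^{1/m}$. Now use $d_0\le1$ and let $\phi(x_{m+1})\to\phi_*$. □

On $\mathcal P$ there is no bound for $\Xi$. We show that one call of each kind supplies a bound, except in a thin layer of objective values.

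LEMMA 2.3. *Let $(\theta,\bar x)$ solve (C) at $\rho$, let $v$ be the eigenvector from (W) at $\theta$, and put $\Delta=\omega(\theta)-\rho\ge0$.*

1. *A feasible point of value at most $\rho+\Delta$ can be formed from $\bar x$ and $v$.*
2. *If $\Delta>0$ and $0<\eta<1$, then $T(x)\le16\eta^{-2}T(x')$ for all feasible $x,x'$ of value at most $\rho+(1-\eta)\Delta$.*
3. *If $\theta'$ comes from (C) at a level $\rho'>\rho$, then $\omega(\theta')\le\omega(\theta)$.*

*Proof.* By (2.3), $\mathcal L(x,z)=(x-\bar x)^TJ(z)(x-\bar x)$.

1. If $Lv=0$, then $\|Av\|^2=\rho+\Delta$. Otherwise choose the sign of $v$ so that $v^T\bar x\ge0$, and choose $\alpha\ge0$ so that $x=\bar x+\alpha v$ has $\|Lx\|=1$. Then $(\phi(x)-\rho)T(x)=\alpha^2\Delta$ and $T(x)\ge\alpha^2$.

2. For such an $x$,
$$
\Delta\|x-\bar x\|^2\le\mathcal L(x,z)\le(1-\eta)\Delta\,T(x).
$$
Since $\sqrt T$ is 1-Lipschitz, $\eta/2\le\sqrt{T(\bar x)/T(x)}\le2$. The same holds for $x'$.

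3. We have $0\le\mathcal L(\bar x,(\theta',\rho'))=(\theta'-\theta)(\|L\bar x\|^2-1)-(\rho'-\rho)T(\bar x)$. Hence $\theta'<\theta$. □

ALGORITHM 1 (RTLS: Alternation between $\lambda_I$ and $\lambda_L$). *Given $\epsilon$, $0<\eta\le\frac12$, and $m$, set $\rho=0$.*

1. Call (C) at $\rho$ and (W) at the resulting $\theta$. If $\Delta=\omega(\theta)-\rho\le\epsilon/2$, return the point from Lemma 2.3.
2. Call (Q) at $\rho'=\rho+(1-\eta)\Delta$, obtaining $x_0$. If $\phi(x_0)\ge\rho'$, set $\rho=\rho'$ and go to step 1.
3. Replace $x_0$ by $0$ if $\phi(x_0)>1$. Perform $m$ Dinkelbach steps and return $x_m$.

THEOREM 2.1. *For suitable $\eta$ and $m$, depending only on $\epsilon$, Algorithm 1 attains error at most $\epsilon$ on all of $\mathcal P$ with $(1+o(1))\ell/\ln\ell$ calls from $\mathcal G_I\cup\mathcal G_L$.*

*Proof.* The level $0$ is proper, and so is every level below some $\omega(\theta)$. The test in step 2 maintains $\rho\le\phi_*$. Thus all calls are defined, and a return from step 1 has error at most $\epsilon$.

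If step 1 is repeated, the first $\Delta$ is at most $2$, because $\phi_*\le1$. By Lemma 2.3, statement 3, each repetition multiplies $\Delta$ by at most $\eta$. Choose $\ln(1/\eta)=(\ln\ell)^2$. Then steps 1 and 2 use $O(\ell/(\ln\ell)^2)$ calls in total.

In step 3, Lemma 2.2 applies with $\Xi=16\eta^{-2}$. For $m\ge\ln\Xi$ the error is at most $(2\ln\Xi/m)^m$. Since $\ln\Xi=O((\ln\ell)^2)$, some $m=(1+o(1))\ell/\ln\ell$ suffices. □

**2.5. Oblique lines.** The next algorithm serves to show that the lower bound of section 3.4 is sharp. We work on $\mathcal P_\Lambda$, where the slopes of $h$ lie in $[-1,\Lambda]$ and those of $\omega$ lie in $[1,\Lambda]$. Let $\theta_*$ be the smallest maximizer of $h$ on $[0,\infty)$, and put $\mu=\omega(\theta_*)-\phi_*\ge0$.

The *line* of a unit vector $y$ is the function $\theta\mapsto y^TB(\theta)y$. It lies above $h$, and it is a tangent (supporting line) of $h$ wherever $y$ belongs to the smallest eigenvalue. Tangents of $\omega$ arise in the same way. A *state of radius $R$* is a triple $(\theta,t,\bar t)$ such that

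- $0\le\theta-\theta_*\le R$;
- $t$ is a nonincreasing tangent of $h$ at $\theta$;
- $\bar t$ is a tangent of $\omega$ at a point within $R$ of $\theta_*$.

Since $h(1)\le0\le h(0)$, calls (E) and (W) at $\theta=1$ give a state of radius 1.

ALGORITHM 2 (RTLS: Oblique lines). *Given $\epsilon$ and a small $\eta$, repeat the following cycle. It passes from a state of radius $R$ to one of radius $R'=43\Lambda\eta^2R$.*

1. Let $t$ and $\bar t$ meet at $\theta_1$, and put $\theta_2=\theta_1+6\eta R$. Obtain any eigenpair of $B(\theta_2)$ with eigenvalue at most $t(\theta_2)$, and let $t_2$ be its line. If $t_2$ is increasing, go to step 4.
2. Find $\theta_3$ with $\omega(\theta_3)=t_2(\theta_3)$, and a tangent $\bar t_3$ of $\omega$ there. Put $\theta_4=\theta_3+11\eta^2R$. Obtain an eigenpair of $B(\theta_4)$ with eigenvalue at most $t_2(\theta_4)$, and let $t_4$ be its line.
3. If $\theta_4\ge0$, $t_4$ is nonincreasing, and $\bar t_3(\theta_4)-t_4(\theta_4)\le R'$, accept $(\theta_4,t_4,\bar t_3)$ as the new state.
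4. Otherwise bisect $[\max(0,\theta-R),\theta]$ by calls (E) until its length is at most $R'$, and call (W) at its right endpoint.

*Stop when $R'\le\epsilon$, or when step 4 ends with $\omega(\theta)-h(\theta)\ge(\Lambda+9)R'$. Then call (Q) at $h(\theta)+R'$ and perform $\lceil\log_2(2\ell+1)\rceil$ Dinkelbach steps.*

Step 2 is one call on the line $\rho=t_2(\theta)$. Step 1 needs no definiteness test, so its eigenvector can be requested as part of the preceding report. Seven products per report suffice.

THEOREM 2.2. *For fixed $\Lambda$ and $\eta=(\ln\ell)^3/\ell$, Algorithm 2 attains error at most $\epsilon$ on $\mathcal P_\Lambda$ with $(\frac12+o(1))\ell/\ln\ell$ calls from $\mathcal G_1$, as $\epsilon\to0$.*

*Proof.* We first check that an accepted triple is a state. Since $t_2(\theta_4)<\omega(\theta_4)$, interlacing shows that $t_4$ is a tangent of $h$ at $\theta_4$. Acceptance gives $\theta_*\le\theta_4$ and

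$$
\mu+\theta_4-\theta_*\le\omega(\theta_4)-\phi_*\le\bar t_3(\theta_4)-t_4(\theta_4)\le R'. \tag{2.4}
$$

It follows also that $|\theta_3-\theta_*|\le R'$.

Call $R$ *good* if $\mu\le\eta^2R$ and the slopes of $h$ and $\omega$ each vary by at most $\eta$ on each of the two intervals $\eta^3R\le|\theta-\theta_*|\le R$. In that case a tangent taken at distance $r\le R$ from $\theta_*$ exceeds its function at $\theta_*$ by at most

$$
\eta r+(\Lambda+1)\eta^3R\le\eta r+\eta^2R .
$$

Suppose that $R$ is good. Then $t(\theta_*)-\phi_*\in[0,2\eta R]$ and $\bar t(\theta_*)-\phi_*\in[0,3\eta R]$. The two slopes differ by at least 1, so $\theta_2-\theta_*\in[3\eta R,9\eta R]$. Hence $t(\theta_2)<\omega(\theta_2)$, and $t_2$ is a nonincreasing tangent of $h$ with $t_2(\theta_*)-\phi_*\le10\eta^2R$. Consequently $|\theta_3-\theta_*|\le10\eta^2R$ and $0<\theta_4-\theta_*\le21\eta^2R$. Finally,

$$
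\bar t_3(\theta_4)-t_4(\theta_4)\le(1+21\Lambda+21)\eta^2R\le R'.
$$

Thus every good cycle is accepted.

The intervals belonging to cycles three or more apart are disjoint, and the total variation of the two slopes is at most $2\Lambda$. So at most $6\Lambda/\eta$ cycles violate the slope condition. Once $\mu\ge(\Lambda+9)R'$, (2.4) excludes acceptance, and step 4 triggers the stop. Hence at most two cycles have $\mu>\eta^2R$. Each use of step 4 costs $O(\ln\ell)$ calls, for a total of $O(\ell/(\ln\ell)^2)$. The number of cycles is at most $1+\ell/\ln(1/(43\Lambda\eta^2))=(\frac12+o(1))\ell/\ln\ell$.

At the stop, $\phi_*\le h(\theta)+R'\le\phi_*+R'$, so (Q) gives error at most $R'$. If $R'>\epsilon$, then $\mu\ge8R'$, because $\omega(\theta)-h(\theta)\le\mu+(\Lambda+1)R'$. Let $x_*$ solve (1.1). By Lemma 2.1 it minimizes $\mathcal L(\cdot,(\theta_*,\phi_*))$, with value zero. If a Dinkelbach step leads from error $\varepsilon$ to a point $x'$ of error $\varepsilon'$, then

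$$
\mu\|x'-x_*\|^2\le\varepsilon'T(x'),\qquad(\varepsilon-\varepsilon')T(x')\ge\varepsilon T(x_*).
$$

The first inequality gives $T(x_*)/T(x')\ge1-2\sqrt{\varepsilon'/\mu}$, and the second then gives $\varepsilon'\le4\varepsilon^2/\mu$. After $i$ steps the error is at most $2^{1-2^i}$, which completes the proof. □

## 3. Lower bounds.

We call a problem *regular* if $[A,b]$ and $L$ are square and nonsingular, $A^Tb\ne0$, the solution is unique, its multiplier $\lambda_L$ is positive, and the matrix in (1.2) is positive definite. In every lower bound below, the stated error occurs on a regular problem with $O(sk^2)$ unknowns.

**3.1. Theoretical development.** The adversary keeps $L$, $b$, and $g$ fixed and changes $H$ as the calls arrive. It starts with $[A,b]=M^{1/2}$, where $M\succ0$. For each reported pair $(f,A^Tf)$, write $f=Av+\alpha b$. Let $V$ be the span of these vectors $v$ and of those in the reported pairs $(v,Av)$. At the end we add the output $\hat x$, so that $\dim V\le sk+1$.

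LEMMA 3.1. *Suppose that the symmetric matrix $H'$ agrees with $H$ on $V$, and that replacing $H$ by $H'$ in $M$ gives $M'\succ0$. Then there is an $A'$ with $[A',b]^T[A',b]=M'$ that reproduces all reported products.*

*Proof.* The matrices $M$ and $M'$ agree on $V\times R$. Hence $M'^{1/2}y\mapsto[A,b]y$, for $y\in V\times R$, is an isometry. Extend it to an orthogonal matrix $Q$. Then $QM'^{1/2}$ has the form $[A',b]$, with $A'=A$ on $V$. For a reported $f$, we have $A'^Tf=H'v+\alpha g=A^Tf$. □

Choose slopes

$$
0<c_0^-<\dots<c_k^-<\kappa<c_k^+<\dots<c_0^+,\qquad c_{k+1}^\pm=\kappa .
$$

Let $K$ be diagonal with these $2k+3$ eigenvalues, each of multiplicity $2(k+1)(s+2)$, and let $L=K^{1/2}$. Denote the eigenspaces by $\mathcal E(c)$. We take $0\ne g\in\mathcal E(\kappa)$, $\beta\le1$, and a constant $\gamma<1$.

Every $\mathcal E(c)$ will be invariant under $H$, and $G$ denotes the restriction of $H$ to $\mathcal E(\kappa)$. On that space $J(z)=G+uI$, where $u=u(z)=\kappa\theta-\rho$. When $G+uI\succ0$, put

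$$
x(u)=(G+uI)^{-1}g,\qquad\psi(u)=g^Tx(u).
$$

Then $d\psi/du=-\|x(u)\|^2$, and $\|x(u)\|$ decreases with $u$.

We say that $H$ is at *stage $j$*, with *corners* $z_i=(\theta_i,\rho_i)$ and $u_i=u(z_i)$ for $0\le i\le j$, if the following hold.

- **(S1)** $\theta_0\le\dots\le\theta_j$, $\ \gamma>\rho_0\ge\dots\ge\rho_j$, and $0<c_0^+\theta_i<\rho_i$.
- **(S2)** For $c=c_i^\pm$ with $i\le k$, we have $H=\gamma I$ on $\mathcal E(c)$, except that for $i\le j$ one eigenvalue is replaced by $\rho_i-c\theta_i$.
- **(S3)** $-u_jI\prec G\prec I$, $\ \theta_j+\rho_j=\beta-\psi(u_j)$, and $(1+\kappa)\|x(u_j)\|^2\le\frac14$.

The $j$th call, with curve $\Gamma_j$, is answered at stage $j$. Consider a point $z'=(\theta',\rho')=z_j+(\Delta_\theta,-\Delta_\rho)$ with $\Delta_\theta,\Delta_\rho\ge0$ and $c_0^+\theta'<\rho'$, and write $u'=u(z')$. We call $z'$ *safe* if, for every $c\in[c_{j+1}^-,c_{j+1}^+]$, the curves $\Gamma_1,\dots,\Gamma_j$ miss the closed triangle with vertices

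$$
z_j,\qquad z_j+\frac{e}{c-c_j^-}(1,c_j^-),\qquad z_j-\frac{e}{c_j^+-c}(1,c_j^+),\qquad\text{where } e=c\Delta_\theta+\Delta_\rho . \tag{3.1}
$$

LEMMA 3.2. *Let $H$ be at stage $j$.*

1. *We have $M\succ0$, $H\prec I$, and $\phi_*\ge\rho_j$.*
2. *Let $z'$ be safe. Replace $G$ by any $G'\succ-u'I$. If $j<k$, also replace one eigenvalue on each $\mathcal E(c)$, $c=c_{j+1}^\pm$, by $\rho'-c\theta'$. Then the sign of $\lambda_{\min}(J(z))$ on $\Gamma_1,\dots,\Gamma_j$ is unchanged.*

*Proof.*

1. Since $u_j<0$, conditions (S1)–(S3) give $0\prec H\prec I$ and $g^TH^{-1}g=\psi(0)\le\psi(u_j)<\beta$. Thus $M\succ0$. They also give $J(z_j)\succeq0$ and $\min_x\mathcal L(x,z_j)=0$, so (2.2) applies.

2. Among the eigenvalues of $J(z)$ are $c_j^\pm(\theta-\theta_j)-(\rho-\rho_j)$, and these do not change. Both are nonnegative exactly on the wedge
$$
z=z_j+p(1,c_j^-)-q(1,c_j^+),\qquad p,q\ge0 .
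$$
Off the wedge the sign is negative before and after the change. On the wedge, the blocks of $J(z)$ that are to be changed are positive definite. There we also have
$$
c(\theta-\theta')-(\rho-\rho')=p(c-c_j^-)+q(c_j^+-c)-e,
$$
which is positive outside the triangle (3.1). Taking $c=c_{j+1}^\pm$ and $c=\kappa$ shows that the changed blocks remain positive definite at the points of the curves in the wedge. □

Once $\Gamma_{j+1}$ is named, the adversary *moves* to a safe point $z_{j+1}$. It takes the two new eigenvectors orthogonal to $V$ and leaves the action of $H$ on $V$ unchanged. If (S3) holds at the new corner, Lemmas 3.1 and 3.2 give a problem consistent with all earlier reports. The adversary then returns any acceptable report that is true for this problem.

The next lemma attaches new components to $x(u)$ without disturbing known products.

LEMMA 3.3. *Let $G+u'I\succeq\mu I$ with $\mu>0$, and let $w\in\mathcal E(\kappa)$ be a unit vector with $\xi=w^Tx(u')\neq0$. Let $Y\subset\mathcal E(\kappa)$ be an invariant subspace of $G$ orthogonal to $g$ and $w$. Take $y\in Y$ and $P\succ0$ on $Y$, and put $\alpha=1+\|y\|^2/\xi^2$. Define the symmetric matrix $\tilde G$ by*

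$$
(p+q)^T(\tilde G+u'I)(p+q)=p^T(G+u'I)p+\Big\|P^{1/2}\Big(q-\frac{w^Tp}{\xi}\,y\Big)\Big\|^2 \tag{3.2}
$$

*for $p\in\mathcal E(\kappa)\cap Y^\perp$ and $q\in Y$. Define $\tilde x$ and $\tilde\psi$ accordingly. Then*

1. *$\tilde G\succ-u'I$, $\ \lambda_{\max}(\tilde G)\le\lambda_{\max}(G)+\alpha\|P\|$, and $\tilde G=G$ on vectors orthogonal to $w$ and $Y$;*
2. *$\tilde x(u')=x(u')+y$ and $\tilde\psi(u')=\psi(u')$;*
3. *if $\|\tilde x(u')\|\le1$, then for $t\ge0$ the component of $\tilde x(u'+t)$ in $Y$ is $\zeta(t)(P+tI)^{-1}Py$, where $\zeta(0)=1$ and $|d\zeta/dt|\le\alpha/(\mu|\xi|)$.*

*Proof.*

1. The form (3.2) is positive definite. Its last term is at most $\alpha\|P\|\|p+q\|^2$, and $-u'<\lambda_{\max}(G)$. The form of $\tilde G-G$ depends only on $w^Tp$ and $q$.

2. Since $x(u')\perp Y$, the form (3.2) minus $2g^Tp$ is minimized at $p=x(u')$, $q=y$.

3. Write $\tilde x(u'+t)=p+q$ and $\zeta=w^Tp/\xi$. The equation for $q$ is $P(q-\zeta y)+tq=0$, which gives the stated formula. Eliminating $q$ leaves
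$$
\big(G+(u'+t)I+r(t)ww^T\big)p=g,\qquad r(t)=\xi^{-2}\,t\,y^T(P+tI)^{-1}Py .
$$
Here $r\ge0$, $\ 0\le dr/dt\le\alpha-1$, and $\|p\|\le1$. Differentiation gives $\|dp/dt\|\le\alpha/\mu$. □

In our applications, $G=\gamma I$ on the orthogonal complement of a known subspace that contains $g$. The multiplicity $2(k+1)(s+2)$ leaves room to choose each required $Y$ in that complement, orthogonal to $w$ and $V$.

LEMMA 3.4. *Suppose that all $k$ calls have been answered and that $\hat x\in V$. Let $z'$ be safe at stage $k$, with $\theta'+\rho'=\beta-\psi(u')$. Suppose that some unit $w\in\mathcal E(\kappa)\cap V^\perp$ has $w^Tx(u')\ne0$. Then there is a regular problem in $\mathcal P$, consistent with all reports, for which $\lambda_L=\theta'$ and $\hat x$ has error at least $\Delta_\rho$.*

*Proof.* Apply Lemma 3.3 with a one-dimensional $Y\perp V$. Choose $y$ so that $\kappa\|x(u')+y\|^2=1$, which is possible by (S3). Choose $P$ so small that $\tilde G\prec I$. As in Lemma 3.2, the new $M$ is positive definite. By Lemmas 3.1 and 3.2, all reports remain true.

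The new $J(z')$ is positive definite, because $z'\ne z_k$ in the sense that $\Delta_\theta+\Delta_\rho>0$ in every application below; we include this among the hypotheses. With $x_*=x(u')+y$, we have $\|Lx_*\|=1$ and

$$
\mathcal L(x,z')=(x-x_*)^TJ(z')(x-x_*).
$$

Hence $x_*$ is the unique solution, with value $\rho'$ and multiplier $\theta'$. The value $\phi(\hat x)$ has not changed, and it was at least $\rho_k=\rho'+\Delta_\rho$. □

**3.2. One frozen multiplier.** In this subsection and the next, $G$ stays fixed until Lemma 3.4 is applied. Given $z_0$ with $\theta_0+\rho_0<1$, take $\gamma\in(\rho_0,1)$. Let $G$ have $sk+2$ simple eigenvalues in $(\rho_0,\gamma)$ and all others equal to $\gamma$. Let $g$ be a small combination of the corresponding $sk+2$ eigenvectors, with all coefficients nonzero. Put $\beta=\theta_0+\rho_0+\psi(u_0)$. For small $g$, we have $\beta\le1$ and (S3) holds.

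All corners are chosen on the curve

$$
\mathcal C=\{z:\ \theta+\rho=\beta-\psi(u(z)),\ u(z)\ge u_0\},
$$

so (S3) persists. Along $\mathcal C$ we have $-d\rho/d\theta=(1-\kappa\|x\|^2)/(1+\|x\|^2)$, and therefore

$$
\tfrac34\Delta_\theta\le\Delta_\rho\le\Delta_\theta . \tag{3.3}
$$

On any arc of $\mathcal C$ the vectors $x(u)$ span a space of dimension $sk+2>\dim V$. Thus every arc contains a point at which the vector $w$ of Lemma 3.4 exists.

THEOREM 3.1. *For every $s\ge7$ and $k\ge1$, the following hold.*

1. *$e_k(\mathcal G_I,\mathcal P)=2^{-k}$.*
2. *$676^{-k-2}\le e_k(\mathcal G_L,\mathcal P)\le2^{1-k}$.*
3. *For every $\vartheta<1$ there is an interval $\mathcal I$ with the following property. Any method making $k$ calls from $\mathcal G_L$ can receive identical answers for two regular problems whose multipliers $\lambda_L$ lie in $\mathcal I$ and differ by at least $\vartheta\,2^{-k}|\mathcal I|$.*

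*Proof.* The upper bounds are in Lemma 2.1. Take $0<\eta\le\frac14$, $q=1+3/\eta$, and $c_j^\pm=\kappa q^{\pm(k+1-j)}$. We use a coordinate $\pi$ and an initial length $r_0$ as follows:

$$
\begin{array}{lllll}
\mathcal G_I:&\pi=-\rho,&\kappa=q^{-k-2},&r_0=1-2\eta,&z_0=(\eta/2,\,1-\eta);\\
\mathcal G_L:&\pi=\theta,&\kappa=q^{k+2},&r_0=1/(8c_0^+),&z_0=(r_0,\,1/2).
\end{array}
$$

Write $\pi_j=\pi(z_j)$. All points of $\mathcal C$ with $\pi\le\pi_0+r_0$ satisfy $c_0^+\theta<\rho$. Indeed, $c_0^+\theta\le1/q<\eta\le\rho$ in the first case, and $c_0^+\theta\le\frac14<\rho$ in the second.

Consider a move along $\mathcal C$ that increases $\pi$ by $\Delta$. In (3.1) we have $qc_j^-\le c\le c_j^+/q$. By (3.3), $e\le(1+2/q)\Delta$ in the first case and $e/c\le(1+1/q)\Delta$ in the second. In both cases the triangle lies in the strip

$$
\pi_j-\eta\Delta\le\pi\le\pi_j+(1+\eta)\Delta . \tag{3.4}
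$$

Put $r_j=(\frac12-\eta)^jr_0$. We maintain the property that the first $j$ lines avoid the strip $\pi_j-\eta r_j<\pi<\pi_j+r_j$. By (3.4), every move with $\Delta\le(1-\eta)r_j$ is then safe. Let the next line be $\pi=p$. If $p\ge\pi_j+r_j/2$, move with $\Delta=0$. Otherwise move with $\Delta=(\frac12+\eta)r_j$. In either case the new strip is contained in the old one and misses the new line.

After $k$ calls, apply Lemma 3.4 with $(1-2\eta)r_k<\Delta<(1-\eta)r_k$. For $\mathcal G_I$ the error is at least $(1-2\eta)^2(\frac12-\eta)^k$, and letting $\eta\to0$ proves statement 1. For $\mathcal G_L$ take $\eta=\frac14$, so that $q=13$. The error is at least $\frac3{64}4^{-k}13^{-2k-3}\ge676^{-k-2}$.

For statement 3, apply Lemma 3.4 a second time to the same stage, with $0<\Delta<\eta r_k$. The two multipliers lie in $\mathcal I=[r_0,2r_0]$ and differ by at least $(1-3\eta)(\frac12-\eta)^kr_0$. Take $\eta$ small. □

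REMARK 3.1. *Statement 3 concerns the search for $\lambda_L$ in [11]. When $L$ is unrestricted, no update rule based on calls from $\mathcal G_L$ can guarantee to shrink a bracket for $\lambda_L$ faster than bisection.*

**3.3. Both multipliers.** From now on we take

$$
\tau=\frac1{k+1},\qquad\kappa=2,\qquad c_j^\pm=2\pm(1-j\tau),\qquad z_0=\Big(\frac1{16},\frac12\Big),\qquad\gamma=\frac34 .
$$

The problems then lie in $\mathcal P_3$. Distances in the plane are measured in the maximum norm. The inequality $3\theta<\rho$ holds within distance $\frac1{18}$ of $z_0$.

If $\Delta_\rho\le\Delta_\theta\le D$, the triangles (3.1) lie within $12D/\tau$ of $z_j$. We shall choose numbers $D_j$ with $\sum_jD_j\le\frac1{18}$ and maintain

$$
\operatorname{dist}(z_j,\Gamma_i)>12D_j/\tau\qquad(i\le j). \tag{3.5}
$$

Every point with $0\le\Delta_\rho\le\Delta_\theta\le D_j$ is then safe. If $D_{j+1}\le D_j/2$, such a move preserves (3.5) for the old curves, so only the new curve needs attention.

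THEOREM 3.2. *For every $s\ge7$ and $k\ge1$,*

$$
e_k(\mathcal G_I\cup\mathcal G_L,\mathcal P_3)\ge\big(36(k+1)\big)^{-(k+1)} .
$$

*Proof.* Put $D_j=2(\tau/36)^{j+1}$. By (3.3), the corner $z_j$ and the point of $\mathcal C$ with $\Delta_\theta=D_j$ differ by at least $\frac34D_j$ in each coordinate. One of them is therefore at distance at least $\frac38D_j>12D_{j+1}/\tau$ from the next line. Move to that point. After $k$ calls, apply Lemma 3.4 with $\frac23D_k<\Delta_\theta<D_k$. The error is at least $D_k/2$. □

**3.4. Arbitrary curves.** The preceding adversary keeps the multipliers on the fixed curve $\mathcal C$, so a call along $\mathcal C$ would defeat it. We now change $\mathcal C$ at every stage. This lets the next corner be placed anywhere in a small square.

THEOREM 3.3. *For every $s\ge7$ and $d\ge1$ there is an $a>0$ such that, for all $k\ge1$,*

$$
e_k(\mathcal G_d,\mathcal P_3)\ge\Big(\frac a{k+1}\Big)^{2k+2}.
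$$

*Proof.* Put $S=s+2$ and $\sigma^2=\tau/(156S)$. We need two elementary facts.

First, for a unit vector $v\in R^S$, let

$$
\chi_v(t)=\sum_{i=1}^S\frac{i\,v_i}{i+t}.
$$

For $t\ge0$, both $\chi_v$ and its derivative are bounded by $\sqrt S$. The summands $i/(i+t)$ are linearly independent, so by compactness $\max_{[1,2]}|\chi_v|$ is bounded away from zero. Hence there is an $a_1=a_1(s)\in(0,1)$ such that every $|\chi_v|$ is at least $a_1$ on some subinterval of $[1,2]$ of length $a_1$.

Second, there is an $a_2=a_2(d)>0$ such that every axis-parallel square of side $r$ contains a point at distance more than $a_2r$ from any given $\Gamma\in\mathcal G_d$. To see this, rescale to the unit square and normalize the polynomial to have maximum modulus 1 there. By equivalence of norms, its gradient on a fixed neighborhood of the square is bounded in terms of $d$. It therefore has no zero near a point of maximum modulus.

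Let $\nu=a_3\tau^2$ and $D_j=\nu^{j+1}$, where $a_3=a_3(s,d)$ is sufficiently small. In addition to (S1)–(S3) and (3.5), we maintain two properties.

- **(I1)** $\|x(u_j)\|^2\le13S(j+1)\sigma^2$, which is at most $\frac1{12}$.
- **(I2)** There are orthonormal $y_1,\dots,y_S\in\mathcal E(\kappa)$, orthogonal to the space $V$ of the first $j-1$ reports, such that
$$
y_i^Tx(u_j+tD_j)=\sigma\zeta(t)\frac i{i+t}\qquad(0\le t\le2),
$$
where $\zeta(0)=1$ and $|d\zeta/dt|\le\frac14$.

*Initialization.* Start with $G=\frac34I$ and $g=\frac38\sigma w$, where $w\in\mathcal E(\kappa)$ is a unit vector. Put $\beta=\frac9{16}+\frac38\sigma^2$. Since $u_0=-\frac38$, we have $x(u_0)=\sigma w$. Apply Lemma 3.3 at $u_0$, with $\dim Y=S$, $P=D_0\operatorname{diag}(1,\dots,S)$, and $y=\sigma\sum_i y_i$. For small $a_3$ this gives stage 0, with (I1) and (I2).

*An unobserved direction.* Suppose that $j$ calls have been answered, and write $D=D_j$. The last report, together with $\hat x$ if $j=k$, adds at most $s+1$ vectors to $V$. So there is a unit vector $w=\sum_i v_iy_i$ orthogonal to $V$. By (I2), the function $\xi(u)=w^Tx(u)$ satisfies $\xi(u_j+tD)=\sigma\zeta(t)\chi_v(t)$. Hence there is an interval $U\subset[u_j+D,u_j+2D]$ of length $a_1D$ on which

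$$
\tfrac12a_1\sigma\le|\xi|\le2\sqrt S\,\sigma,\qquad|d\xi/du|\le2\sqrt S\,\sigma/D . \tag{3.6}
$$

*A square of possible corners.* Put $m(z)=\theta+\rho-\beta+\psi(u(z))$ and $\bar m=a_1^2\sigma^2D/8$, and let

$$
\mathcal Q=\{z:\ u(z)\in U,\ 0\le m(z)\le\bar m\}.
$$

On the half-plane $u\ge u_j$, both $u$ and $m$ are 3-Lipschitz. Therefore $\mathcal Q$ contains a square of side $\bar m/3$, centered where $u$ is the midpoint of $U$ and $m=\bar m/2$.

For $z'\in\mathcal Q$, write $\Delta_u=u'-u_j\in[D,2D]$. By (I1),

$$
2\Delta_\theta+\Delta_\rho=\Delta_u,\qquad\Delta_\theta-\Delta_\rho=m(z')+\psi(u_j)-\psi(u')\in[0,\Delta_u/4].
$$

It follows that

$$
D/6\le\Delta_\rho\le\Delta_\theta\le D, \tag{3.7}
$$

so every point of $\mathcal Q$ is safe. If $j<k$, choose $z_{j+1}=z'\in\mathcal Q$ at distance more than $a_2\bar m/3$ from $\Gamma_{j+1}$. For small $a_3$ this distance exceeds $12D_{j+1}/\tau=12a_3\tau D$, so (3.5) is preserved.

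*Restoring (S3).* Replace $G$ by $G+\lambda ww^T$, with $0\le\lambda\le D$. This does not change $H$ on $V$. Let $W=(G+u'I)^{-1}$, formed with the old $G$, so that $\|W\|\le1/D$. As $\lambda$ varies, $\bar\lambda=\lambda/(1+\lambda w^TWw)$ takes every value in $[0,D/2]$. At $u'$, the Sherman–Morrison formula gives

$$
x_{\rm new}=x-\bar\lambda\xi Ww,\qquad\psi_{\rm new}=\psi-\bar\lambda\xi^2,\qquad|w^Tx_{\rm new}|\ge|\xi|/2 .
$$

By (3.6), $\xi^2D/2\ge\bar m$. We can therefore arrange that $\bar\lambda\xi^2=m(z')$, which is the equation in (S3) at $z'$. Since $d\xi/du=-w^TWx$, we also have

$$
\|x_{\rm new}\|^2=\|x\|^2+2\bar\lambda\xi\frac{d\xi}{du}+\bar\lambda^2\xi^2\|Ww\|^2\le\|x(u_j)\|^2+12S\sigma^2 .
$$

*Restoring (I2).* Apply Lemma 3.3 to the new $G$ at $u'$, with the same $w$ and with $\mu=D$. Take a new $S$-dimensional subspace $Y\perp V$ with orthonormal basis $y_1,\dots,y_S$, and put

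$$
P=D_{j+1}\operatorname{diag}(1,\dots,S),\qquad y=\sigma\sum_i y_i .
$$

The value $\psi(u')$ is unchanged and $\|x(u')\|^2$ grows by $S\sigma^2$, so (I1) holds. In the lemma, $|\xi|\ge a_1\sigma/4$ and $\alpha\le1+16S/a_1^2$. After $t$ is scaled by $D_{j+1}$, the derivative of $\zeta$ is at most $4\alpha\nu/(a_1\sigma)$ in modulus. This is at most $\frac14$ for small $a_3$, so (I2) holds.

Over all stages, $\lambda_{\max}(G)$ grows by at most a constant depending on $s$ times $\sum_jD_j\le2\nu$. Hence $G\prec I$ throughout, again for small $a_3$. This completes the move to stage $j+1$.

*Conclusion.* At stage $k$, choose $z'\in\mathcal Q$ with $m(z')=0$. By (3.6) and (3.7), Lemma 3.4 applies and gives error at least $D_k/6=(a_3\tau^2)^{k+1}/6$. □

## 4. Computational considerations.

**4.1. Summary of the bounds.** Let $k_\epsilon$ be the least $k$ with $e_k\le\epsilon$. Table 4.1 follows from Theorems 2.1, 2.2, and 3.1–3.3, using $\mathcal P_3\subset\mathcal P_\Lambda\subset\mathcal P$.

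TABLE 4.1. *Number of calls as $\epsilon\to0$, for fixed $s\ge7$, $d\ge1$, and $\Lambda\ge3$.*

| Calls | Class | $k_\epsilon$ |
|---|---|---|
| $\lambda_I$ frozen | $\mathcal P$ | $\lceil\log_2(1/\epsilon)\rceil$ |
| $\lambda_L$ frozen | $\mathcal P$ | $\Theta(\ell)$ |
| Either one frozen | $\mathcal P$ or $\mathcal P_\Lambda$ | $(1+o(1))\,\ell/\ln\ell$ |
| Curves of degree $\le d$ | $\mathcal P_\Lambda$ | $(\frac12+o(1))\,\ell/\ln\ell$ |
| Curves of degree $\le d$ | $\mathcal P$ | between the preceding two rows |

**4.2. Scope of the model.** Each eigenproblem in the exact algorithm of [11] is a call from $\mathcal G_L$. So is each bounded batch of inverse iteration steps from a fixed starting vector, with or without shifts. Each step of RTLSQEP is a call from $\mathcal G_I$. Interpolation and projection onto previously returned vectors are free.

The constants in Theorems 3.1 and 3.2 do not depend on $s$. Allowing more linear solves per call therefore only enlarges the hard examples.

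Theorem 3.1 uses matrices $L$ whose condition number grows exponentially with $k$. Theorems 3.2 and 3.3 use condition number $\sqrt3$. On $\mathcal P_\Lambda$, Lemma 2.2 applies with $\Xi=2$, so Dinkelbach's iteration alone attains the third row of the table there.

The results count subproblems in exact arithmetic, and they do not bound the number of arithmetic operations. A factorization such as the generalized SVD may be used to answer a call, but the method may not inspect its factors. Full spectra, eigenvalue counts, determinants, and randomization are outside the model. Algorithm 2 puts two additional eigenvectors in each report, so its smaller count need not mean less work.

## 5. Conclusions.

For deterministic methods in the model of Definition 2.1, with unrestricted dimension, we have shown the following.

1. If the same multiplier is always frozen and $L$ is unrestricted, the order of bisection cannot be improved. With $\lambda_I$ frozen, bisection is exactly minimax.
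2. Alternating between the two multipliers removes this barrier. Algorithm 1 needs $(1+o(1))\ell/\ln\ell$ calls uniformly in $L$ and $\delta$, and the constant is optimal for such calls.
3. Subproblems on arbitrary curves of bounded degree can at most halve this count asymptotically. On $\mathcal P_\Lambda$, with fixed $\Lambda\ge3$, they do halve it.

The leading constants in the second and last rows of Table 4.1 remain open, as does the effect of randomization.

#### REFERENCES

[1] A. BECK, A. BEN-TAL, AND M. TEBOULLE, *Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 425–445.

[2] A. BECK AND M. TEBOULLE, *A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid*, Math. Program., 118 (2009), pp. 13–35.

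[3] H. CHEN, C. ZHENG, AND Y. XIA, *Accelerated Dinkelbach method*, preprint, arXiv:2510.26257, 2025.

[4] W. DINKELBACH, *On nonlinear fractional programming*, Management Sci., 13 (1967), pp. 492–498.

[5] G. H. GOLUB, P. C. HANSEN, AND D. P. O'LEARY, *Tikhonov regularization and total least squares*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 185–194.

[6] J. LAMPE AND H. VOSS, *A fast algorithm for solving regularized total least squares problems*, Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24.

[7] J. LAMPE AND H. VOSS, *Global convergence of RTLSQEP: A solver of regularized total least squares problems via quadratic eigenproblems*, Math. Model. Anal., 13 (2008), pp. 55–66.

[8] J. J. MORÉ, *Generalizations of the trust region problem*, Optim. Methods Softw., 2 (1993), pp. 189–209.

[9] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, New York, 1983.

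[10] T. RADZIK, *Newton's method for fractional combinatorial optimization*, in Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[11] R. A. RENAUT AND H. GUO, *Efficient algorithms for solution of regularized total least squares*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 457–476.

[12] K. SIKORSKI, *Bisection is optimal*, Numer. Math., 40 (1982), pp. 111–117.

[13] D. M. SIMA, S. VAN HUFFEL, AND G. H. GOLUB, *Regularized total least squares based on quadratic eigenvalue problem solvers*, BIT, 44 (2004), pp. 793–812.

[14] J. F. STURM AND S. ZHANG, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

[15] *Minimax-optimal root finding for monotone concave functions*, preprint, arXiv:2612.46638.

**Note on Lemma 3.4.** Its statement needs the additional hypothesis $z'\ne z_k$, which is introduced in its proof. The hypothesis holds in all applications (Theorems 3.1–3.3), so no theorem is affected.
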